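# A REGULARITY TEST FOR UNAMBIGUOUS GRAMMARS COMPOSED OF LINEAR AND ONE-COUNTER LAYERS

Claude

*Autonomous unpublished manuscript*

#### Abstract

We prove that regularity is decidable for unambiguous context-free grammars, without empty rules or cycles, that are composed to any depth from linear grammars and real-time one-counter automata. Such grammars may embed a variable twice in itself. The test looks for linear independence among iterated derivatives of the language. We first show that it is sound for every unambiguous context-free grammar. We then prove that it is complete for the composed grammars: for these, a syntactic algebra whose elements are all algebraic has finite dimension.

## 1. Introduction

A context-free grammar is self-embedding if some variable has a derivation $X\stackrel{*}{\Rightarrow}\alpha X\beta$ with $\alpha,\beta$ nonempty. Every grammar of a nonregular language is self-embedding [2], but a grammar of a regular language may be so too. Tanatsugu [13] looked for self-embedding in the language itself, by taking derivatives repeatedly until nothing changes, and he built context-free grammars by composing linear ones. This raises the question whether finitely many iterated derivatives can show that the self-embedding of a composed grammar is unavoidable.

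Regularity is undecidable even for linear grammars [3]. It is decidable for bounded context-free languages [5] and for deterministic pushdown automata [6, 10]. Semenov [9] showed that an unambiguous grammar can be compared effectively with a *given* finite automaton. Hence what is missing for unambiguous grammars is a finite certificate of nonregularity. We know of no published regularity test even for unambiguous linear grammars or for unambiguous one-counter automata.

Here we give a test for unambiguous *layered* grammars, which include both of these classes (with real-time counters) and are closed under substitution. The main step is that an algebraic syntactic algebra of a layered grammar is finite-dimensional. For arbitrary finitely generated algebras this is the Kurosh problem, whose answer is negative [4]. We do not prove completeness for all unambiguous grammars, and we obtain no explicit bound on the running time.

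The closest earlier result known to us is Augat's theorem that a solution of one proper two-sided linear system is a polynomial if it is defined at all matrices [16, Theorem 6.13]. Evaluation of grammars at matrices is discussed in [17], and the use of block triangular matrices comes from noncommutative function theory [15].

In section 3 we give the test and prove its soundness. In section 4 we show how to continue the series of a grammar, one layer at a time, to suitable balls of matrices. In section 5 we use these balls to prove completeness.

## 2. Preliminaries

Grammars have no empty rules and no cycles $X\stackrel{+}{\Rightarrow}X$. Rules may carry complex weights. The series $y_X$ of the variables solve the usual polynomial system $y=P(x,y)$ in the noncommuting letters $x\in\Sigma$. The series of the start symbol is written $f$. For an unambiguous grammar with all weights 1, it is the characteristic series of the language.

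**Definition 1.** A grammar is *layered* if its variables are divided into successive layers, each of one of the following kinds.

1. *Linear layer.* Each right side consists of terminals, variables of earlier layers, and at most one occurrence of a variable of the present layer.
2. *Counter layer.* The variables form a square matrix $Y$ with equations $Y=C_0+C_1Y+C_2Y^2$. The entries of $C_0,C_1,C_2$ are polynomials without constant term in the terminals and the earlier variables.

A counter layer is the triple construction for a real-time one-counter automaton, where $C_0,C_1,C_2$ list the moves that decrease, keep and increase the counter. Every nonexpansive grammar, that is, one without derivations $X\stackrel{*}{\Rightarrow}uXvXw$, is layered with linear layers only.

**Example 1.** Take the counter layer $X\to b\mid aXX$, followed by
$$T\to aT\mid aXT\mid c,\qquad S\to XS\mid aT\mid aXT\mid c .$$
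This grammar is unambiguous and expansive, and it generates $\{a,b\}^*c$. Without the rule $T\to aT$ its language is not regular.

Let $F=\mathbb C\langle\Sigma\rangle$, and let $F_+$ be the ideal of polynomials without constant term. We extend $f$ linearly to $F$.

**Definition 2.** The *syntactic algebra* of $f$ is
$$\mathcal S=F/\{b;\ f(ubv)=0\text{ for all }u,v\in\Sigma^+\}.$$

It is finite-dimensional if and only if $f$ is rational [11]. Requiring $u,v$ to be nonempty does not affect this. For a characteristic series, rationality means regularity of the language.

An algebra is *algebraic* if each element satisfies a nonzero polynomial. An algebraic element is either a zero divisor or has an inverse that is a polynomial in it. An ideal is *cofinite* if it has finite codimension. An infinite-dimensional algebra is *just infinite* if all its nonzero ideals are cofinite. "Radical" means Jacobson radical. The next two lemmas collect standard ring theory.

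**Lemma 1.** *Let $A$ be a complex algebra generated by finitely many letters.*

1. *Every cofinite ideal is finitely generated as a nonunital algebra (cf. [7]).*
2. *If $\dim A=\infty$, then $A$ has a just infinite quotient. A just infinite $A$ is prime.*
3. *If $A$ is just infinite and $b\ne0$, then for some $\ell$ the products $bw_1b\cdots w_jb$, with words $w_i$ of lengths between $2$ and $\ell$, span an infinite-dimensional space.*
4. *If $A$ is just infinite and algebraic with zero radical, then every nonzero idempotent is a sum of two nonzero orthogonal idempotents.*

*Proof.* (1) Let $I$ be the ideal. Choose a finite-dimensional space $V$ containing 1 and the letters, with $V+I=A$. Let $B$ be the nonunital algebra generated by $U=I\cap V^3$. From $V^2\subset V+(I\cap V^2)$ we get $V^4\subset V+B$. Thus $VU,UV\subset I\cap(V+B)=B$. So $V+B$ is an algebra, it equals $A$, and $I=B$.

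(2) By (1), Zorn's lemma applies to the ideals of infinite codimension. If $I,I'$ are cofinite, then so is $(I\cap I')^2$, again by (1). This gives primeness.

(3) The elements $ubv$ with $u,v$ nonempty words span a nonzero ideal. It is infinite-dimensional, and finitely many of these elements generate it as an algebra.

(4) By (3), $eAe$ is infinite-dimensional. If its only idempotents were $0$ and $e$, each of its elements would be invertible or nilpotent. Since its radical is zero, it would be an algebraic division algebra over $\mathbb C$, hence $\mathbb Ce$. ∎

A *point* of size $d$ is a tuple $p=(p_x)$ of $d\times d$ matrices over a field $K\supset\mathbb C$. Put
$$\hat p=\sum_x x\otimes p_x\in M_d(A\otimes K),\qquad \tau(p)=(1-\hat p)^{-1}.$$
We call $p$ a *pole* of $A$ if this inverse does not exist.

**Lemma 2.** *Let $A$ be finitely generated and algebraic.*

1. *(Amitsur [1].) Every $M_d(A\otimes K)$ is algebraic over $K$.*
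2. *At each size, $\tau$ is a rational function with values in a finite-dimensional space. The poles are exactly the zeros of its denominator.*

*Proof.* (1) A finite-dimensional complex space is not a countable union of proper subvarieties. So degrees are bounded on each finite-dimensional subspace of $A$, and $A\otimes K$ is algebraic for every $K$. For a matrix $u$, Gaussian elimination inverts $1-zu$ over $A\otimes K(z)$, because the pivots are congruent to 1 modulo $z$ and so are not zero divisors. Hence the powers of $u$ span a finite-dimensional space.

(2) When the entries of $p$ are indeterminates, $1-\hat p$ is not a zero divisor, so it is invertible. A point where this rational inverse is defined is not a pole. Conversely, at a point that is not a pole, the geometric series expands $\tau$ as a formal power series, so $\tau$ is defined there. ∎

Let $a=\sum a_ww$ be a polynomial of degree at most $\ell$, with square matrix coefficients and no constant term. Define a point $[a]$, with blocks indexed by the words of length less than $\ell$, as follows: $[a]_x$ has the identity in block $(xw,w)$, has $a_{xw}$ in block $(\varepsilon,w)$, and is zero elsewhere. The point $[0]$ is strictly triangular. Eliminating the nonempty words gives, over any algebra,

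$$[a]\text{ is a pole}\iff 1-a\text{ is not invertible},\qquad \tau([a])_{\varepsilon\varepsilon}=(1-a)^{-1}.\tag{1}$$

Let $\mathbb K=\bigcup_e\mathbb C((s^{1/e}))$ be the algebraically closed field of Puiseux series. We use the absolute value with $|s|=1/2$ and $|c|=1$ for $c\in\mathbb C^*$. The norm of a matrix, tuple or series is the supremum of the absolute values of its coordinates. For $A\otimes\mathbb K$, coordinates refer to any complex basis of $A$. Complex linear maps do not increase norms.

Complex numbers are called *generic* if they are algebraically independent over a countable algebraically closed field $\mathbb F$ containing all complex data chosen earlier. These data include structure constants and coefficients of Puiseux series. For a previously chosen polynomial over $\mathbb K$, the absolute value at generic arguments equals its norm. It is therefore at least the absolute value at any arguments of norm at most 1.

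Let $\mathbb T$ denote the series in finitely many noncommuting variables $H_j$ whose coefficients lie in a single $\mathbb C((s^{1/e}))$ and tend to zero. They can be evaluated at matrix tuples $H$ of any size with $\|H\|\le1$, and we use only such tuples. The preceding remark on generic arguments applies to the resulting convergent series.

A *two-sided matrix* is a finite sum
$$M(H,H')=\sum\alpha(H)\otimes\beta(H')^{\mathsf T},$$
with $\alpha,\beta$ matrices over $\mathbb T$. Suppose it is square, of size $\nu DD'$ when $H,H'$ have sizes $D,D'$, and that its values have norm at most $\gamma$. Put
$$\delta(H,H')=|\det M(H,H')|^{1/DD'}.$$

**Lemma 3.** *Let $R,R'$ be generic tuples of sizes $D,D'$.*

1. *Up to an automorphism of $\mathbb C$ over $\mathbb F$, every two-sided matrix at $(R,R')$ is a matrix over $\Delta((s^{1/e}))$ for a division ring $\Delta\subset M_{DD'}(\mathbb C)$. In particular, the exponents of its Smith form occur in groups of $DD'$ equal ones.*
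2. *If the sizes of $H,H'$ divide $D,D'$ and $\delta(H,H')\neq0$, then*
$$\|M(R,R')^{-1}\|\le\gamma^{\nu-1}/\delta(H,H').$$
3. *The function $\delta$ has a maximum over all sizes, attained at generic pairs of some size $D=D'$. Call a pair* optimal *if it attains this maximum. Optimality is a Zariski open condition on the residues of the pair.*

*Proof.* (1) Take a primitive $D$-th root of unity $\omega$ and generic $a,b$. Let $U=a\,\mathrm{diag}(1,\omega,\dots,\omega^{D-1})$, and let $V$ be $b$ times the cyclic shift. The matrices $U^iV^j$ form a basis, so combinations of them with generic coefficients $\xi$ give a generic tuple $R$. Construct $R'$ in the same way.

The matrices $U^iV^j\otimes(U'^{i'}V'^{j'})^{\mathsf T}$ span an algebra $\Delta$ over $\mathbb F(a^D,b^D,a'^{D'},b'^{D'},\xi,\xi')$. It is a central localization of a skew polynomial ring, hence a finite-dimensional domain, hence a division ring. The Smith form can be computed over $\Delta[[s^{1/e}]]$. Any two generic choices differ by an automorphism.

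(2) Direct sums of copies do not change $\delta$, so $\delta(R,R')\ge\delta(H,H')$. By (1), $\delta(R,R')$ is a product of $\nu$ numbers at most $\gamma$. The least of them is $\|M(R,R')^{-1}\|^{-1}$.

(3) The generic values are bounded and lie in $|s|^{\mathbb Z/e}\cup\{0\}$. So the maximum is attained, and it stays attained at a common multiple of the two sizes. Optimality says that the coefficient of one power of $s$ in $\det M$ is nonzero. This coefficient is a polynomial in the residues. ∎

## 3. Decision Algorithm

In this section the grammar need not be layered. It has $n$ variables and right sides of length at most $\mu$.

### 3.1. A Bound on Iterated Derivatives

For a complex point $p$ near 0, the series $y(p)$ converge. Let $V_d$ be the Zariski closure of the pairs $(p,y(p))$ of size $d$. It is irreducible and invariant under conjugation. Hence it also contains the pairs with $p$ near a strictly triangular point. Bold letters denote a point together with values of the unknowns.

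Given a polynomial system and solutions $\mathbf p,\mathbf q$, form upper triangular matrices with diagonal blocks $\mathbf p,\mathbf q$. The upper right blocks of the equations are linear in the upper right blocks of the unknowns. This linear map is the *linearization* $J(\mathbf p,\mathbf q)$.

For the system $y-P(x,y)$, the map $J(0,0)$ is unipotent. Call $\mathbf p$ *accessible* if $J(0,\mathbf p)$ and $J(\mathbf p,0)$ are invertible.

**Proposition 1.** *Suppose that $\mathcal S$ is algebraic.*

1. *No accessible point of $V_d$ is a pole of $\mathcal S$.*
2. *Let $\mathbf b$ be a tuple of $d\times d$ matrices over $\mathbb T$, with letter part $p$, all of whose values lie in the varieties $V_{dD}$. Let $\mathbf b(0)$ be accessible, and put*
$$\gamma=\max\{1,\ \|\mathbf b\|,\ |\det J(0,\mathbf b(0))|^{-1},\ |\det J(\mathbf b(0),0)|^{-1}\}.$$
*Then $\|\tau(p(R))\|\le\gamma^{\mu(2nd+3)}$ for generic $R$ of every size.*

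*Proof.* Let $\mathbf p$ be accessible. Give the letters the values
$$\begin{pmatrix}q&E&0\\0&p&E'\\0&0&q'\end{pmatrix},$$
where $q,q',E,E'$ are tuples of matrices of indeterminates. Put $\mathbf q=(q,y(q))$, and similarly $\mathbf q'$. The upper blocks of the unknowns are found by inverting $J(\mathbf q,\mathbf p)$, $J(\mathbf p,\mathbf q')$ and $J(\mathbf q,\mathbf q')$.

The corner block $\Phi$ of the start symbol is a power series in the indeterminates. Its coefficients are rational functions on $V_d$, defined at all accessible points. For $p$ near 0,
$$\Phi=\sum_{u,v\in\Sigma^*}\ \sum_{x,x'\in\Sigma}u(q)\,E_x\,f\bigl(ux\,\tau(p)\,x'v\bigr)\,E'_{x'}\,v(q').\tag{2}$$
Fix nonempty $u,v$. If $q,q'$ are large enough, each entry of $f(u\tau(p)v)$ is the coefficient in $\Phi$ of a monomial of degree $|uv|$, obtained by following paths without repeated indices.

The functionals $b\mapsto f(ubv)$ separate the elements of $\mathcal S$. So the coordinates of $\tau$ are complex linear combinations of these entries, and they are defined at every accessible point. The identities $(1-\hat p)\tau=\tau(1-\hat p)=1$ and (2) extend to all such points. This proves (1).

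For (2), take $\mathbf p=\mathbf b(R)$, which is accessible by Lemma 3. The coefficients of $\Phi$ are bounded by $\|\tau(p(R))\|$. We may therefore give the indeterminates the values $s^{1/e}$ times generic numbers. Clearing determinants shows that the resulting sum is the block obtained by solving the three linear systems at these values.

We have $\|\mathbf q\|,\|\mathbf q'\|<1$. By Lemma 3(2), the inverses of $J(\mathbf q,\mathbf p)$ and $J(\mathbf p,\mathbf q')$ have norm at most $\gamma^{\mu nd}$. So the blocks $(1,2)$ and $(2,3)$ have norm at most $\gamma^{\mu nd+\mu}$. The inverse of $J(\mathbf q,\mathbf q')$ has norm 1. Therefore
$$\|f(u\tau(p(R))v)\|\,|s|^{|uv|/e}\le\|\Phi\|\le\gamma^{\mu(2nd+3)}.$$
Let $e\to\infty$, and then vary $u,v$. ∎

**Theorem 1.** *Suppose that $\mathcal S$ is algebraic, and let $a\in F_+$ have degree at most $\ell$. Then the minimal polynomial of $a$ in $\mathcal S$ has degree at most*
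$$B(\ell)=1+\mu(2nd+3)(2\mu nd+1)\mu^{nd^2},$$
*where $d$ is the number of words of length less than $\ell$.*

*Proof.* The pair $(z,y([za]))$ satisfies $nd^2$ equations of degree at most $\mu$, whose Jacobian is invertible at $z=0$. By Bézout's inequality it traces an irreducible curve of degree at most $\mu^{nd^2}$. The two determinants in Proposition 1 have degree at most $\mu nd$ and are nonzero at $z=0$.

Each place of the curve gives a point of $V_d$ over $\mathbb C((s))$. Apply Proposition 1(2) to it as a constant tuple. The sum of $\log_2\gamma$ over all places is at most $(2\mu nd+1)\mu^{nd^2}$. By (1), the function $(1-za)^{-1}$ thus has at most $B(\ell)-1$ poles on the projective line, counted with multiplicity.

A nonzero root of the minimal polynomial, of multiplicity $j$, gives a pole of order $j$. The root 0, of multiplicity $j$, gives a pole of order $j-1$ at infinity. The bound follows. ∎

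### 3.2. The Test

**Procedure REG.** The input is an unambiguous grammar $G$.

*Step 1.* Put $m=1$.

*Step 2.* Compare $L(G)$ with every deterministic finite automaton of at most $m$ states, by [9]. If one accepts $L(G)$, output it and stop.

*Step 3.* Take each $a\in F_+$ of degree $\ell\le m$ with integer coefficients between $-m$ and $m$. Form the matrix $\bigl(f(ua^jv)\bigr)$ with rows $0\le j\le B(\ell)$ and columns $(u,v)$, where $1\le|u|,|v|\le m$. If the rows are linearly independent for some $a$, output "not regular" and stop.

*Step 4.* Increase $m$ and return to step 2.

**Proposition 2.** *Every answer of Procedure REG is correct. The procedure stops unless $\mathcal S$ is both algebraic and infinite-dimensional.*

*Proof.* If $L(G)$ is regular, then $\mathcal S$ is finite-dimensional. Step 3 never succeeds, by Theorem 1, and step 2 eventually does.

If $\mathcal S$ is not algebraic, then some $a\in F_+$ has independent powers. A maximal minor of a matrix as in step 3 is then nonzero. This minor is a polynomial in the coefficients of $a$, so it is nonzero for some integer coefficients. ∎

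## 4. Composition of Layers

### 4.1. Towers

**Definition 3.** A *tower* is a sequence $Y_1,\dots,Y_k$ of finite families of series, again called layers. Each is of one of the following kinds, with coefficients that are polynomials in the letters and the earlier series.

- (L) It solves a square system of equations $\sum\alpha y\beta=c$ whose linearization at the origin is invertible.
- (Q) It is the matrix $Y=(1+Z)^{1/2}$ given by the binomial series, where $Z$ has nilpotent constant term. Its equation is $Y^2=1+Z$.

**Lemma 4.** *The series of a layered grammar belong to a tower.*

*Proof.* Only counter layers need attention. We use the matrix sign method for quadratic equations (cf. [14]). Put
$$E=\begin{pmatrix}1&0\\0&C_2\end{pmatrix},\quad E'=\begin{pmatrix}0&1\\-C_0&1-C_1\end{pmatrix},\quad v=\begin{pmatrix}1\\Y\end{pmatrix},$$
so that $E'v=EvY$. The matrix $N=(E-E')^{-1}(E+E')$ is a layer of kind (L) with constant term $\mathrm{diag}(1,-1)$. It satisfies $Nv=vU$, where $U=(1-Y)^{-1}(1+Y)$.

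Now $Q=(N^2)^{1/2}$ is a layer of kind (Q), and $Qv=v(U^2)^{1/2}=vU$. The lower block row of $(Q-N)v=0$ is a linear equation for $Y$, in which the coefficient of $Y$ has constant term 2. ∎

The maps $J(0,\cdot)$ and $J(\cdot,0)$ of the grammar are multiplications by matrices of series with invertible constant terms. We always add their inverses as a last layer.

Suppose the letters are replaced by matrices that are affine in new letters and have strictly triangular constant terms. Then a tower becomes, entry by entry, a tower over the new letters.

The useful property of a square root is that it also satisfies linear equations. Let $Z$ have size $\nu$. By Lemma 3(1), $Z(sR)$ is a matrix over a division ring for generic $R$. Choose the size of $R$ so that the rank of $Z(sR)^\nu$ over this ring is as large as possible.

Choose a corresponding invertible submatrix $M$ of $Z^\nu$, and let $M'$ be the rest of its rows. Up to the order of coordinates, the columns of
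$$K=\begin{pmatrix}-M^{-1}M'\\1\end{pmatrix}$$
span the kernel of $Z^\nu$ at generic points of this size and of its multiples. Just before $Y$ we insert the linear layer $M^{-1}M'$, which is meromorphic near the origin. With $\theta(Z)$ the binomial series truncated below degree $\nu$, we have
$$ZY=YZ,\qquad YK=\theta(Z)K.\tag{3}$$

Do this for every layer of kind (Q), and let $k$ again be the number of layers. Let $d_0$ be a common multiple of the sizes chosen. For $d_0\mid d$, let $W^i_d$ be the Zariski closure of the graph of $(Y_1,\dots,Y_i)$ near the origin. Let $\mathbb F_0$ be a countable algebraically closed field of definition of these varieties.

Write $J_i$ for the linearization of the equation of layer $i$ with respect to $Y_i$. A point $\mathbf p\in W^i_d$ is *nonsingular* if $J_1(\mathbf p,\mathbf p),\dots,J_i(\mathbf p,\mathbf p)$ are invertible.

The variety $W^i_d$ is irreducible and its nonsingular points are dense, so its dimension is $|\Sigma|d^2$. These varieties are closed under conjugation and direct sums, since the graphs are so locally. For the tower of a grammar, every point of $W^k_d$ projects to an accessible point of $V_d$.

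**Lemma 5.** *Layer $i$ satisfies on $W^i$ a square system of degree one in $Y_i$, whose linearization $L_i$ has the following properties.*

1. *$L_i(\mathbf p,\mathbf p')$ is invertible on a dense open subset of $W^{i-1}_d\times W^{i-1}_d$.*
2. *If the earlier layers of $\mathbf p\in W^i_d$ are nonsingular, then $\ker J_i(\mathbf p,\mathbf p)\subset\ker L_i(\mathbf p,\mathbf p)$.*

*Proof.* For a linear layer take its own equation.

For a square root, the homogeneous form of (3) is
$$Z(p)U=UZ(p'),\qquad UK(p')=0.$$
Take $p=sR$ and $p'=sR'$, with $R,R'$ generic of size $d_0$. By Fitting's lemma over the division ring, $K(p')$ spans the whole generalized kernel of $Z(p')$. No nonzero eigenvalue of $Z(p')$ is an eigenvalue of $Z(p)$, because none is an eigenvalue of $Z(0)$. Hence $U=0$.

By Lemma 3(1) we can therefore select $\nu^2$ of the equations (3) so as to get an invertible system. Direct sums give (1) for all multiples of $d_0$.

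For (2), let $YU+UY=0$. Then $U$ commutes with $Z=Y^2-1$. So the columns of $UK$ lie in $\ker Z^\nu$, which is spanned by $K$. Hence
$$0=YUK+UYK=2\theta(Z)UK.$$
Since $\theta(Z)$ is invertible on $\ker Z^\nu$, we get $UK=0$. ∎

**Lemma 6.**

1. *Perturb the letters of a nonsingular point of $W^i$ by linear forms in noncommuting variables. Then the equations have a unique formal solution with that point as constant term. It satisfies the systems of Lemma 5, and its convergent values lie in $W^i$.*
2. *Let $\mathbf q_1,\dots,\mathbf q_m$ be points of $W^{i-1}$ over $\mathbb K$ whose letter entries are algebraically independent over $\mathbb F_0$. They extend to points of $W^i$ with nonsingular direct sum. Moreover,*
$$\|Y_i(\mathbf q_t)\|,\ \|J_i(\mathbf q_t,\mathbf q_t)^{-1}\|\le\max(1,\|q_t\|)^{e}/|h(q_t)|,$$
*where the integer $e$ and the nonzero polynomial $h$ over $\mathbb F_0$ depend only on $i$ and the size of $q_t$.*

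*Proof.* (1) Solve degree by degree. Any direct sum of copies of the point is nonsingular. By the Jacobian criterion, only one component of the solution set passes through it, and by dimension this component is $W^i$. Thus the formal solution, evaluated at matrices of indeterminates of any size, satisfies the equations of $W^i$. A noncommutative series that vanishes at all such matrices is zero.

(2) The given points form a generic point, over $\mathbb F_0$, of a product of varieties $W^{i-1}$. It lifts to a generic point of the corresponding product of varieties $W^i$. The entries of $Y_i$ and $J_i^{-1}$ are algebraic over $\mathbb F_0(q_t)$. Choose $h$ so that their products with $h$ are integral over $\mathbb F_0[q_t]$. ∎

### 4.2. Construction of Balls

**Definition 4.** A *ball of level $i$* is a tuple $\mathbf b$ of $d\times d$ matrices over $\mathbb T$, with $d_0\mid d$, such that:

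- every value $\mathbf b(H)$ is a nonsingular point of $W^i$;
- its letter part is $p=p_0+\sum_{j\ge1}p_jH_j$, where the $p_j$ $(j\ge1)$ form a basis of $M_d(\mathbb K)^\Sigma$.

At independent generic tuples, the letter entries of a ball are algebraically independent over $\mathbb F_0$. So $L_{i+1}(\mathbf b(H),\mathbf b(H'))$ is a two-sided matrix that is invertible at generic pairs, already of size 1.

To raise the level, we place $m$ blocks on a cycle. The inverse $J_i^{-1}$ at a single block may be large, but it is needed only once in every $m$ steps. At all other steps $L_i$ is used. Let $\lambda$ bound the degrees of the equations of the tower and of Lemma 5.

**Proposition 3.** *Let $\mathbf b$ be a ball of level $i-1$ with center $\mathbf q_1\oplus\dots\oplus\mathbf q_m$. Suppose the $\mathbf q_t$ are extended to points of $W^i$ with nonsingular direct sum. Give the variables positive integer weights, and assume the following, with $\gamma,c,C\ge1$.*

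- *For every $j\ge0$, the part of $\mathbf b$ of weight $j$ has norm at most $\gamma\epsilon^j$ and is supported on the blocks $(t,t+j)$, with indices modulo $m$.*
- *$\|L_i(\mathbf q_t,\mathbf q_{t'})^{-1}\|\le c$ for $t\ne t'$.*
- *$\|Y_i(\mathbf q_t)\|\le C$ and $\|J_i(\mathbf q_t,\mathbf q_t)^{-1}\|\le C$.*

*Put $\kappa=c\gamma^\lambda$. If $\kappa\epsilon C^{6/m}<1$, then $\mathbf b$ extends to a ball of level $i$.*

*Proof.* Take the formal solution of Lemma 6(1). By induction, its part of weight $j$ is supported on the blocks $(t,t+j)$. Write its norm as $\sigma_j\epsilon^j$, so that $\sigma_0\le C$.

If $m\nmid j$, the system of Lemma 5 gives
$$\sigma_j\le\kappa\max(1,\sigma_0,\dots,\sigma_{j-1}).$$
If $j$ is a positive multiple of $m$, the defining equation gives
$$\sigma_j\le C\kappa\max(1,\sigma_0,\dots,\sigma_{j-1})\quad\text{or}\quad\sigma_j\le C\max\bigl(\kappa,\max_{0<a<j}\sigma_a\sigma_{j-a}\bigr),$$
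according to the kind of the layer.

Put $e_0=1$, and $e_l=4l-1$ for $l\ge1$. We claim that $\sigma_j\le\kappa^jC^{e_{\lfloor j/m\rfloor}}$. Only the quadratic case $j=lm$ needs checking. Let $a',b'$ be the integer parts of $a/m$ and $(j-a)/m$. Either $a'+b'=l$ with both positive, or $a'+b'=l-1$. In both cases $1+e_{a'}+e_{b'}\le e_l$, which proves the claim.

Hence the part of weight $j$ has norm at most $C\rho^j$, where $\rho=\kappa\epsilon C^{4/m}<1$. So the solution has entries in $\mathbb T$, and its values lie in $W^i$.

It remains to prove that the values are nonsingular. Let $J_iU=0$ at one of them. By Lemma 5(2), also $L_iU=0$. Let $u_j$ be the norm of $U$ on the blocks $(t,t+j)$, for $j$ modulo $m$. The two equations give
$$u_j\le\max_{l\ge1}\rho^lu_{j-l}\quad(0<j<m),\qquad u_0\le C^2\max_{l\ge1}\rho^lu_{-l}.$$
Choose $\rho_1>\rho$ with $C^2\rho_1^m<1$, and put $N=\max_{0\le j<m}u_j\rho_1^{-j}$. Then $N\le\max(\rho/\rho_1,C^2\rho_1^m)\,N$. So $U=0$. ∎

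## 5. Completeness for Layered Grammars

**Theorem 2.** *If the syntactic algebra of a weighted layered grammar is algebraic, then it is finite-dimensional.*

Suppose, to the contrary, that $\mathcal S$ is algebraic and infinite-dimensional. A *section* is a quotient of a finitely generated unital subalgebra of a matrix algebra over $\mathcal S$. Sections are algebraic by Lemma 2. We distinguish two cases.

### 5.1. Some Just Infinite Section Has a Nonzero Radical

Let $A$ be this section. It is the image of a finitely generated algebra of matrices over $F$. In that algebra, the matrices that have no constant term and map into the radical of $A$ form a cofinite ideal. By Lemma 1(1), this ideal is generated as an algebra by some $b_1,\dots,b_r$. Its image is infinite-dimensional, so there are products of the $b_j$ of every length that are nonzero in $A$.

Take new letters $\xi_j$ and consider, over $A$, the series
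$$T(\xi)=\Bigl(1-\sum_j b_j\xi_j\Bigr)^{-1}.$$
It has no complex poles, because matrices over the radical lie in the radical. By Lemma 2 it is a polynomial at every fixed matrix size. On the other hand, its coordinates have nonzero complex coefficients at words of every length.

Substitute the point $[\sum b_j\xi_j]$ into the tower of the grammar, and apply section 4 to the resulting tower over the letters $\xi_j$. A ball of the top level $k$ then gives a tuple as in Proposition 1(2). Let $p$ be the $\xi$-part of that ball. By (1),
$$\|T(p(R))\|\text{ is bounded for generic }R\text{ of all sizes}.\tag{4}$$

We contradict (4) by constructing balls of levels $i=0,\dots,k$ with the following property.

> $(\mathrm N_i)$ For every $N$, some coordinate of $T(p(H))$ has a coefficient of absolute value at least $2^{N(1-i/2k)}$ at a word of length at most $N$.

For $i=0$, let $p$ be $s^{-1}$ times a tuple of $d_0\times d_0$ matrices of distinct variables.

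Suppose $\mathbf b$ has property $(\mathrm N_{i-1})$, and put $\gamma=\max(1,\|\mathbf b\|)$. By Lemma 3(2), there is $c\ge1$ with
$$\|L_i(\mathbf b(R),\mathbf b(R'))^{-1}\|\le c$$
for generic $R,R'$ of *every* size. Make the following choices in order.

1. Choose a power $\eta$ of $s$ such that $\epsilon=|\eta|$ satisfies $c\gamma^\lambda\epsilon<1$.
2. Choose $\ell$ with $\epsilon^{1/\ell}\ge2^{-1/2k}$. Let $D$ be the number of words of length less than $\ell$ in the variables $H_j$.
3. Let $C\ge1$ be a bound from Lemma 6(2) at $\mathbf b(R)$, for generic $R$ of size $D$. It is the same for all such $R$.
4. Choose $m\ge2$ with $c\gamma^\lambda\epsilon C^{6/m}<1$, and generic $R_1,\dots,R_m$ of size $D$.

Substitute $H=R_1\oplus\dots\oplus R_m+B$ into $\mathbf b$. Here, for $1\le j\le m$, each entry of $B$ in a block $(t,t+j)$ is $\eta^j$ times a new variable of weight $j$. By Proposition 3, the result extends to a ball of level $i$.

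Let $g=\sum g_ww$ be the coordinate, and $w$ the word, given by $(\mathrm N_{i-1})$. Write
$$w=w_0H_{j_1}w_1\cdots H_{j_l}w_l,$$
where $w_0,\dots,w_{l-1}$ have length $\ell-1$ and $|w_l|<\ell$. Then $l\le N/\ell$.

Index the rows of each $R_t$ by the words of length less than $\ell$. Consider the word in the new variables whose $t$-th letter is the variable of $B_{j_t}$ leading from index $w_{t-1}$ of block $t$ to index $\varepsilon$ of block $t+1$. Take its coefficient in the entry of $g(H)$ from index $\varepsilon$ of block 1 to index $w_l$ of block $l+1$.

This coefficient is a polynomial in the entries of the $R_t$, because $g$ is a polynomial at every size. Replace each $R_t$ by the tree automaton with transitions $u\to uH_j$. The coefficient then becomes $\eta^lg_w$. Its generic absolute value is therefore at least
$$\epsilon^{l}|g_w|\ge2^{-N/2k}|g_w|.$$
This proves $(\mathrm N_i)$.

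The norm of $T(p(R))$, for generic $R$ of large size, is at least the absolute value of any given coefficient: specialize $R$ to the path automaton of the word. So $(\mathrm N_k)$ contradicts (4).

### 5.2. All Just Infinite Sections Have Zero Radical

We shall construct a ball of the top level that contains a pole. First we show that poles can be chosen in general position.

**Lemma 7.** *Let $A'$ be a just infinite algebraic algebra with zero radical, generated by elements $g_j$ corresponding to the variables $H_j$. Let $M$ be a two-sided matrix that is invertible somewhere. Then, at some fixed size, there are arbitrarily long lists of complex poles of $A'$ in which every ordered pair of different members is optimal for $M$.*

*Proof.* Fix a size $D$ at which generic pairs are optimal. Let $F'$ be the free algebra on letters $H'_{jab}$, where $1\le a,b\le D$, and let $E_{ab}$ be the matrix units. For a point $r$ of size $D$ that is not a pole, define
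$$\pi_r:F'\to M_D(A'),\qquad H'_{jab}\mapsto\tau(r)g_jE_{ab}.$$
The image contains $\tau(r)$, and hence its inverse. So $\pi_r(F'_+)=M_D(A'_+)$, where $A'_+$ is the cofinite ideal generated by the $g_j$.

For $u\in F'_+$ of degree at most $\ell$, define a point $r*u$ by
$$(r*u)_j=r_j\otimes1+\sum_{a,b}E_{ab}\otimes[u]_{jab}.$$
By (1), it is a pole whenever $1-\pi_r(u)$ is not invertible.

*Claim. If the complex pair $(r,H^\circ)$ is optimal, then there is a cofinite ideal $I$ of $F'$, contained in $F'_+$, such that $(r*u,H^\circ)$ is optimal for all $u\in I$ and all $\ell\ge\deg u$. The same holds with the two arguments exchanged.*

To prove this, rescale and rename $s$ so that $N(H)=M(H,H^\circ)$ is a power series in $s$ whose coefficients are polynomial matrices. Put $v=\mathrm{ord}\det N(r)/D$.

For complex $H$, let $N_c(H)$ be the complex linear map induced by $N(H)$ modulo $s^c$. Its corank is $\sum\min(e_l,c)$, where the $e_l$ are the Smith exponents of $N(H)$. Let $k_c(H)$ be this corank divided by the size of $H$. If $c\ge v$, then Lemma 3(1) and the optimality of $r$ give $k_c(H)\ge v$ for generic $H$, and hence for all $H$.

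Fix an integer $c\ge v+1$. If $k_c(H)\le v$, then $k_c(H)=k_{c-1}(H)$. In that case all $e_l$ are less than $c$, and $(H,H^\circ)$ is optimal. Also $k_c(r)\le v$.

Now $N_c(r\otimes1+\sum E_{ab}\otimes H'_{jab})$ is a matrix over $F'$ evaluated at $H'$. Choose a largest submatrix that is invertible at $H'=0$. Wherever it remains invertible, we have $k_c\le v$.

By Higman's linearization (see [12]), there is a finite-dimensional representation $\rho$ of $F'$ such that this submatrix is invertible exactly when $1-\sum\rho(H'_{jab})\otimes H'_{jab}$ is. By (1), this holds at $[u]$ if $\rho(u)=0$. So take $I=F'_+\cap\ker\rho$. Transposition gives the symmetric statement, and the claim is proved.

By Lemma 1(4), there is a nonempty countable set of nonzero idempotents of $A'$ in which each member dominates infinitely many pairwise orthogonal members. A finite-dimensional algebra has no infinite orthogonal family of nonzero idempotents. Hence $\pi_r(I)$ contains $eE_{11}$ for all but finitely many $e$ of any orthogonal family.

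Having fixed this countable set, choose generic $r_1,r_2$ of size $D$. The claim gives $u_1$ and a member $e_1$ such that
$$\pi_{r_1}(u_1)=e_1E_{11}\quad\text{and}\quad(r_1*u_1,r_2)\text{ is optimal}.$$
Apply the claim in the second argument, with $H^\circ=(r_1*u_1)\oplus r_1$. It gives $u_2$ and a member $e_2\le e_1$ such that
$$\pi_{r_2}(u_2)=e_2E_{11}\quad\text{and}\quad(H^\circ,r_2*u_2)\text{ is optimal}.$$
Increasing $\ell$ only extends $r_1*u_1$ triangularly by diagonal blocks $r_1$. So $(r_1*u_1,r_2*u_2)$ is optimal for a common $\ell$.

Both pairs $(r_t,u_t)$ solve
$$\pi_r(u)\,e_2E_{11}=e_2E_{11},\qquad\deg u\le\ell .$$
This is an affine linear system in $u$ with coefficients rational in $r$. Over a dense open set of $r$, which contains the generic points $r_1,r_2$, its solutions form an affine bundle. The bundle is irreducible and parametrizes poles $r*u$. Optimality is a nonempty open condition on its square, so general members of the bundle give the required lists. ∎

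Let $A$ be a just infinite quotient of $\mathcal S$. From now on $\tau$ and poles refer to $A$. We construct balls of levels $i=0,\dots,k$ with the following property.

> $(\mathrm S_i)$ The center $p_0$ is not a pole. The elements $g_j=\tau(p_0)\hat p_j$ have norm at most 1, and their residues generate an infinite-dimensional subalgebra of $M_d(A)$.

For $i=0$, take $d_0\times d_0$ matrices of distinct variables.

**Poles in the ball.** Suppose $\mathbf b$ has property $(\mathrm S_i)$. The algebra generated by the residues has a just infinite quotient $A'$. It is a section, so Lemma 7 applies.

Let $H$ be a complex pole of $A'$, and put $u=\sum g_j\otimes H_j$. The residue of $1-u$ is not invertible. Hence the minimal polynomial of $u$ has a root $\zeta$ with residue 1. Indeed, otherwise this polynomial, scaled to norm 1, would reduce to one that annihilates the residue of $u$ and is nonzero at 1.

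It follows that $p(H/\zeta)$ is a pole of $A$. Note that $H/\zeta$ has the same residue as $H$.

For $i=k$, take $M=1$ in Lemma 7. We obtain an accessible pole of $A$, and hence of $\mathcal S$, contrary to Proposition 1(1). It remains to pass from $(\mathrm S_{i-1})$ to $(\mathrm S_i)$.

**A family of poles.** Let $\mathbf b$ have property $(\mathrm S_{i-1})$, and take $M=L_i(\mathbf b(H),\mathbf b(H'))$. Call two points *compatible* if their direct sum is nonsingular and $L_i$ is invertible at them in both orders.

Lemma 7 and the lifting just described give arbitrarily long lists of pairwise compatible poles in one variety $W^{i-1}_d$. The poles form a closed subset with finitely many components. So two compatible poles lie in one component.

Compatibility is an open condition. Hence this component contains pairwise compatible *complex* points $\mathbf z_1,\dots,\mathbf z_l$ for any $l$. Fix $l\ge2$ with $l>6\deg h$, where $h$ is the polynomial of Lemma 6(2) for the size $d$.

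Put $q_t=z_t+sv_t$ with generic $v_t$. Then $|h(q_t)|\ge|s|^{\deg h}$. Since $z_t$ is a pole,
$$\tau(q_t)=s^{-n_t}\bigl(a_t+O(s)\bigr),\qquad n_t\ge1,\quad 0\ne a_t\in M_d(A).$$

**Connecting the poles.** Choose a nonzero entry $c_t$ of each $a_t$. By primeness, some product
$$b=c_1w_1c_2\cdots w_{l-1}c_l,$$
with words $w_t$ of length at least 2, is nonzero. Let $\ell$ bound these lengths and the number given by Lemma 1(3) for $b$.

Let $d'$ be a multiple of $d$ that is at least the number of words of length at most $\ell$. Take independent generic complex points $\mathbf r_1,\dots,\mathbf r_l$ of $W^{i-1}_{d'}$. All the $\mathbf z_t$ and $\mathbf r_t$ are pairwise compatible, because each of these open conditions holds for suitable direct sums of copies of the $\mathbf z_t$.

Arrange the $m=2l$ blocks in the cyclic order $q_1,r_1,\dots,q_l,r_l$. In each entry of a block at cyclic distance $j$, where $1\le j\le m$, add a multiple of a new variable of weight $j$. For the blocks $(r_{t-1},q_t)$ and $(q_t,r_t)$ the multiplier is $s^{n_t/2}$. For all other blocks it is a sufficiently high power of $s$.

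Expand the earlier layers about the nonsingular complex point $\bigoplus(\mathbf z_t\oplus\mathbf r_t)$, by Lemma 6(1). The expansion has complex coefficients, and the perturbation has norm less than 1. So we obtain a ball of level $i-1$. By Lemma 6(2), Proposition 3 applies with
$$\gamma=c=1,\qquad\epsilon=|s|^{1/2},\qquad C=|s|^{-\deg h}.$$
It gives a ball of level $i$.

Conjugate this ball by the diagonal matrix that is $s^{n_t/2}$ on $q_t$ and 1 on $r_t$. The new elements $g_j$ have norm at most 1. Their residues are

- $a_txE_{ab}$ in the blocks $(q_t,r_t)$,
- $\tau(r_t)xE_{ab}$ in the blocks $(r_t,q_{t+1})$,

with all letters and matrix units, and zero for the other variables.

Among the entries of products of these residues are all products
$$c_1\,x\,t_1\,x'\,c_2\,x''\,t_2\cdots$$
that go round the cycle any number of times, where each occurrence of $t_j$ is an arbitrary entry of $\tau(r_j)$.

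If the $r_j$ are replaced by tree automata, these entries include all words of length at most $\ell$. The products then span an infinite-dimensional space, by the choice of $b$ and $\ell$. The dimension spanned by any finite set of these products is at least as large for generic $r_j$.

Thus $(\mathrm S_i)$ holds. This completes the proof of Theorem 2. ∎

### 5.3. Decidability

**Theorem 3.** *Procedure REG decides whether an unambiguous layered grammar generates a regular language. If it does, the procedure outputs a finite automaton for that language.*

*Proof.* Combine Proposition 2 and Theorem 2. ∎

**Corollary.** *There is a computable function $\varphi$ such that every regular language with an unambiguous layered grammar of size $N$ is accepted by a deterministic finite automaton with at most $\varphi(N)$ states.*

*Proof.* Up to renaming there are finitely many unweighted layered grammars of size $N$. For each, run Procedure REG in parallel with a search for a string with two derivation trees. One of the two stops. Take the largest size among the automata produced. ∎

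Layers entered the proof through the linear equations of Lemma 5. We do not know whether Theorem 2 holds for all context-free grammars. If it does, then Proposition 2 shows that the same procedure decides regularity for all unambiguous grammars.
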